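# ONE INEQUALITY FOR BOTH PLAYERS: A SHORT PROOF OF THE BEST-RESPONSE THEOREM FOR SYMMETRY-PROJECTED NEURAL COLLAPSE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Symmetry-Projected Neural Collapse (SP-NC) trains a classifier against an adversary that chooses which within-class directions to shrink. Its main theorem identifies the adversary's best response, differentiates the optimal value, bounds the error of warm-started ascent, and describes a rotational invariance. The original proof imports Danskin's theorem for the derivative and the Davis–Kahan theorem for the tracking bound. We prove all four parts with neither, assuming only the spectral theorem and elementary calculus. The key step is to exchange the best responses of two inner problems and add the two losses. The resulting inequality gives both the derivative and the displacement of the best response. The proof also removes three hypotheses and lowers the constant in the operator error from $2\sqrt2$ to the optimal $1/2$.

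## 1 INTRODUCTION

Late in training, the features of a classifier tend to cluster at their class means (Papyan et al., 2020). SP-NC (Anonymous, 2027) encourages this along selected directions. An inner player picks a skew matrix that acts strongly on within-class residuals and weakly on class means, and an outer player reduces its action on the residuals. The main result of that paper, its Theorem 2, relates the two players.

The original proof treats three questions about perturbation with three tools. Danskin's theorem describes how the optimal value changes. The Davis–Kahan theorem describes how far the optimal generator moves. A sign alignment and a matrix-product estimate convert generator error into operator error.

All three questions can be settled from one fact: a quadratic form restricted to a circle is a sinusoid. Applied to $L\mapsto\|Lv\|^2$, this gives the operator error. Applied to the difference of two inner objectives, it bounds the total loss from exchanging their maximizers. That total dominates the squared displacement of the maximizer, and one of its two summands is exactly the first-order Taylor remainder of the optimal value.

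This note provides **(i) a simpler proof:** the whole theorem from two lemmas of a few lines each, with no imported perturbation theory (Appendix A); and **(ii) a stronger statement:** fewer hypotheses and smaller constants, at no extra cost (Sections 3.4 and 4).

## 2 RELATED WORK

The only earlier proof of the theorem that we know is in Appendices A.4–A.5 of Anonymous (2027), which invokes Danskin (1967) and Davis & Kahan (1970). We keep that paper's notation and theorem numbers. We also keep, and prove again, its direct calculations: the diagonalization of the inner objective, the ascent step, and the dimension count in part (iv). The diagonalization is the classical description of a second additive compound (Fiedler, 1974), and the power-method estimate is standard (Golub & Van Loan, 2013).

The closest technique is the curvature lemma of Vu & Lei (2012; 2013), who bound eigenvector error by comparing objective values. Bonnans & Shapiro (2000) develop such comparisons for general optimization problems with quadratic growth. Our Lemma 2 is a comparison of this kind. Vu and Lei discard the loss in the perturbed problem, since it is nonnegative. We retain it, because it is the remainder that part (ii) must control.

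The first inequality of Lemma 1 is the Rayleigh-quotient bound of Knyazev & Argentati (2006), and the planar identity behind it appears in Zhu et al. (2013). Yu et al. (2015) give a short proof of a Davis–Kahan variant using Weyl's inequality, and Lewis (1996) differentiates general spectral functions. None of these results is assumed below. We claim no new general perturbation principle. Our contribution is to reduce the SP-NC theorem to a single elementary comparison.

## 3 METHOD AND THEORY

### 3.1 Setup and objectives

Features $h_1,\dots,h_N\in\mathbb R^d$ have labels $y_i$, class means $\mu_1,\dots,\mu_C$, and residuals $\delta_i=h_i-\mu_{y_i}$, which sum to zero in each class. Set

$$\Sigma_W=\frac1N\sum_i\delta_i\delta_i^\top,\qquad \Sigma_P=\frac1C\sum_c\mu_c\mu_c^\top,\qquad S_\alpha=\Sigma_W-\alpha\Sigma_P .$$

Let $\mathcal P=\operatorname{span}\{\mu_c\}$, let $P_{P,\perp}$ be the orthogonal projector onto $\mathcal P^\perp$, and put $\Sigma_{P\perp}=P_{P,\perp}\Sigma_WP_{P,\perp}$.

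The space $\mathfrak{so}(d)$ of skew matrices carries the Frobenius inner product. A *generator* is a unit vector $L\in\mathfrak{so}(d)$, and its *Laplacian* is $\bar\Delta_G=L^\top L$. Angles are measured between lines, so $\cos\angle(L,M)=|\langle L,M\rangle_F|$. The inner objective and its optimal value are

$$q(L)=\operatorname{Tr}(L^\top LS_\alpha)=\frac1N\sum_i\|L\delta_i\|^2-\frac\alpha C\sum_c\|L\mu_c\|^2,\qquad \Phi_\alpha=\max_{\|L\|_F=1}q(L).\tag{1}$$

With $\bar\Delta_G$ frozen, the outer player descends $\mathcal L_{\rm CE}+\lambda\mathcal R_{\rm SP}$. Here $\lambda>0$, the cross-entropy depends on the features through the logits $Wh_i$, and $\mathcal R_{\rm SP}=\frac1{2N}\sum_i\delta_i^\top\bar\Delta_G\delta_i$. The ideal outer objective is $F_\alpha=\mathcal L_{\rm CE}+\frac\lambda2\Phi_\alpha$.

For $d\ge3$, let $s_1\ge\dots\ge s_d$ be the eigenvalues of $S_\alpha$, with orthonormal eigenvectors $w_a$, and define

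$$g=\frac{s_2-s_3}2,\qquad L^\star=\frac{w_1w_2^\top-w_2w_1^\top}{\sqrt2},\qquad \bar\Delta^\star_\alpha=L^{\star\top}L^\star=\frac{w_1w_1^\top+w_2w_2^\top}2 .$$

We also use the map $\mathcal S_\alpha L=\frac12(LS_\alpha+S_\alpha L)$ on $\mathfrak{so}(d)$.

### 3.2 Online alternating algorithm

The generator is stored as $L=A-A^\top$. An *inner step* adds to $A$ the gradient of $q(L)-\rho_{\rm norm}(\|L\|_F^2-1)^2$, multiplied by $\eta_G$, and then rescales to $\|L\|_F=1$. As in the original theorem, the analysis starts after the first rescaling. Put

$$\Gamma_\star=|1+4\eta_G(s_1+s_2)|,\qquad \Gamma_{\rm sub}=\max_{a<b,\ (a,b)\ne(1,2)}|1+4\eta_G(s_a+s_b)| .$$

We call the step *dominant* if $\Gamma_\star>\Gamma_{\rm sub}$, and then write $\rho=\Gamma_{\rm sub}/\Gamma_\star$.

A subscript $t$ marks the outer iteration. The generator $L_{t+1}$ results from $S$ inner steps on $q_{t+1}$, started at $L_t$. The tracking error is $e_t=\sin\angle(L_t,L_t^\star)$.

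### 3.3 Conditional contraction (fixed operator)

The source's preliminary theorem is independent of the main one. We include it for completeness and prove it in Appendix A.2.

**Theorem 1** (Fixed-operator decay; Anonymous, 2027)**.** *Fix the class means and a positive-semidefinite $\bar\Delta_G$ whose kernel contains the span $\mathcal M$ of the centered means. The flow $\dot h_i=-\lambda N\nabla_{h_i}\mathcal R_{\rm SP}$ gives $\dot\delta_i=-\lambda\bar\Delta_G\delta_i$. It preserves the between-class scatter and the kernel component of each residual. The remaining component $\delta_\perp$ lies in $\mathcal M^\perp$. If $\bar\Delta_G\ne0$ has least positive eigenvalue $\lambda^+_{\min}$, then $\|\delta_\perp(t)\|\le e^{-\lambda\lambda^+_{\min}t}\|\delta_\perp(0)\|$.*

### 3.4 Conditional coupling of the two players

**Theorem 2** (Best response and outer dynamics, strengthened)**.** *Consider one generator, with $d\ge3$ and $g>0$.*

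*(i) **Inner problem.** The value is $\Phi_\alpha=\frac12(s_1+s_2)$, attained exactly at $\pm L^\star$. An inner step applies $I+8\eta_G\mathcal S_\alpha$ and normalizes. If the step is dominant and $\langle L^{(0)},L^\star\rangle_F\neq0$, the iterates satisfy*

$$\tan\angle(L^{(n)},L^\star)\le\rho^n\tan\angle(L^{(0)},L^\star),\tag{2}$$

*and their Laplacians converge to $\bar\Delta^\star_\alpha$.*

*(ii) **Outer step.** For fixed means and full-batch free features, $\frac\lambda2\Phi_\alpha$ is convex in the residuals and differentiable at $\delta$. Its gradient, and hence its only subgradient, has components $\frac\lambda N\bar\Delta^\star_\alpha\delta_i$. This is also the gradient of $\lambda\mathcal R_{\rm SP}$ at the best response. It sums to zero in each class, so it moves no class mean.*

*(iii) **Tracking.** Whenever $g_t>0$,*

$$\|\bar\Delta_{G,t}-\bar\Delta^\star_{\alpha,t}\|_{\rm op}\le e_t/2,\tag{3}$$

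*and the implemented outer gradient for sample $i$ is within $\lambda e_t\|\delta_i\|/(2N)$ of that of $F_\alpha$. Suppose also that $g_{t+1}>0$, that the step at time $t+1$ is dominant, and that $\|\mathcal S_{\alpha,t+1}-\mathcal S_{\alpha,t}\|_{\rm op}\le\varepsilon_t$. Then*

$$b_t:=e_t+\frac{2\varepsilon_t}{g_t+g_{t+1}}<1\quad\Longrightarrow\quad e_{t+1}\le\rho_{t+1}^S\,\frac{b_t}{\sqrt{1-b_t^2}} .\tag{4}$$

*(iv) **Invariance.** Suppose $WP_{P,\perp}=0$, and let $R$ be orthogonal and equal to the identity on $\mathcal P$. Replacing each $h_i$ by $Rh_i$ preserves $\mathcal L_{\rm CE}$, the means, $\Sigma_P$, $\operatorname{Tr}\Sigma_W$, the spectrum of $\Sigma_{P\perp}$, $\Phi_\alpha$, and $F_\alpha$. Let $\bar\Delta_0=P_{P,\perp}\bar\Delta_0P_{P,\perp}\succeq0$ be a frozen operator of rank $r_0$, with $\operatorname{rank}\Sigma_{P\perp}\le\dim\mathcal P^\perp-r_0$. Then some such $R$, of determinant one, makes the penalty of $\bar\Delta_0$ zero.*

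This contains the full statement in Appendix A.5 of Anonymous (2027). Only part (iii) needs comment. The original assumes $e_t+2\varepsilon_t/g_{t+1}\le1/\sqrt2$. Then $b_t\le1/\sqrt2$, and Eq. 4 gives the original recurrence

$$e_{t+1}\le\sqrt2\,\rho_{t+1}^S\,(e_t+2\varepsilon_t/g_{t+1}).$$

The original operator and gradient bounds have $2\sqrt2$ where ours have $1/2$. The hypotheses $\dim\mathcal P^\perp\ge2$, $\sqrt2\rho_t^S<1$, and $\varepsilon_t\le g_{t+1}/2$ are not needed. The proof is in Appendices A.1 and A.3.

## 4 A CONTROLLED EXAMPLE

A three-dimensional example shows that the short argument loses nothing in two of its estimates. For a unit vector $n\in\mathbb R^3$, let $L_nv=(n\times v)/\sqrt2$. Every generator has this form, and

$$\langle L_n,L_m\rangle_F=n^\top m,\qquad L_n^\top L_n=\tfrac12(I-nn^\top).$$

If $n$ and $m$ meet at angle $\theta$, then $mm^\top-nn^\top$ has eigenvalues $0,\pm\sin\theta$. The two Laplacians are therefore at distance $\frac12\sin\theta$, so Eq. 3 holds with equality.

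Now take $S_\alpha=2g(I-nn^\top)$, which has gap parameter $g$. Then $q(L_u)=g(1+(u^\top n)^2)$ is maximized at $L_n$. Replacing $n$ by $m$ changes $q$ on generators by at most $\varepsilon=g\sin\theta$ and turns the maximizer through $\theta$. Thus the displacement bound $2\varepsilon/(g+g')$ of Lemma 2 is also attained.

## 5 SCOPE

The simplification concerns the perturbation arguments in parts (ii) and (iii). The ascent calculation, part (iv), and Theorem 1 were already elementary. Like the original, the theorem treats free features and local tracking, and it makes no claim about convergence of minibatch network training.

## 6 CONCLUSION

In SP-NC, the differentiability of the adversary's value and the stability of its best response follow from the same inequality. Proving that inequality directly removes both external theorems from the argument and sharpens its bounds.

## AI USE STATEMENT

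This note was written by an AI model. The proofs have not been machine-checked.

## A PROOFS

### A.1 Conventions and preliminary lemmas

Write matrices in the basis $w_1,\dots,w_d$. The numbers $x_{ab}=\sqrt2L_{ab}$, for $a<b$, are orthonormal coordinates on $\mathfrak{so}(d)$, and $L^\star$ is the unit vector with $x_{12}=1$. Since $S_\alpha$ is now diagonal, $\mathcal S_\alpha$ multiplies $x_{ab}$ by $\frac12(s_a+s_b)$. In particular it is self-adjoint, and

$$q(L)=\sum_{a,b}s_bL_{ab}^2=\sum_{a<b}\frac{s_a+s_b}2\,x_{ab}^2=\langle L,\mathcal S_\alpha L\rangle_F .$$

The coefficient of $x_{12}^2$ exceeds every other coefficient by at least $g$. Hence every generator $L$ satisfies

$$q(L^\star)-q(L)\ \ge\ g\,(1-x_{12}^2)=g\sin^2\angle(L,L^\star).\tag{5}$$

This remains true when $g=0$, for any choice of ordered eigenbasis.

**Lemma 1** (Quadratic forms on a circle)**.** *Let $L,M$ be generators. If the values of a quadratic form $f$ on generators lie in an interval of length $\omega$, then $|f(M)-f(L)|\le\omega\sin\angle(L,M)$. In particular,*

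$$\|M^\top M-L^\top L\|_{\rm op}\le\tfrac12\sin\angle(L,M).\tag{6}$$

*Proof.* Parametrize a great circle through $L$ and $M$ by the angle $\theta$ from $L$. On it, $f=c+r\cos(2\theta-\varphi)$ for constants with $0\le2r\le\omega$. At the angle $\theta$ of $M$,

$$|f(M)-f(L)|=2r\,|\sin\theta\,\sin(\theta-\varphi)|\le\omega|\sin\theta| .$$

For Eq. 6, fix a unit vector $v$ and take $f(X)=\|Xv\|^2$. In an orthonormal basis starting with $v$, the first row and the first column of a generator $X$ each have squared length $f(X)$, and their common entry is zero. So $0\le f(X)\le\frac12$. Apply the first claim with $\omega=\frac12$ and maximize over $v$. □

**Lemma 2** (Exchanging best responses)**.** *Let $q,q'$ be two inner objectives, with primes marking the quantities of the second. Suppose that $g>0$ and that $|q'-q|\le\varepsilon$ on generators. Then*

$$\sin\angle(L^\star,L'^\star)\le\frac{2\varepsilon}{g+g'},\qquad 0\le\Phi'_\alpha-q'(L^\star)\le\frac{\varepsilon^2}g .$$

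*Proof.* Put $\sigma=\sin\angle(L^\star,L'^\star)$ and $f=q'-q$. By Eq. 5 and Lemma 1,

$$\underbrace{q(L^\star)-q(L'^\star)}_{\ge\,g\sigma^2}\;+\;\underbrace{q'(L'^\star)-q'(L^\star)}_{\ge\,g'\sigma^2}\;=\;f(L'^\star)-f(L^\star)\;\le\;2\varepsilon\sigma .\tag{7}$$

Thus $(g+g')\sigma^2\le2\varepsilon\sigma$, which gives the first claim. The second summand is $\Phi'_\alpha-q'(L^\star)$. It is nonnegative and at most $2\varepsilon\sigma-g\sigma^2\le\varepsilon^2/g$. □

### A.2 Proof of Theorem 1

*Proof.* Since $\nabla_{h_i}\mathcal R_{\rm SP}=\frac1N\bar\Delta_G\delta_i$ and the means are fixed, $\dot\delta_i=-\lambda\bar\Delta_G\delta_i$ and the between-class scatter is constant. Both $\dot\delta_i$ and $\delta_\perp$ lie in $(\ker\bar\Delta_G)^\perp\subseteq\mathcal M^\perp$, so the kernel component does not move. Finally,

$$\tfrac d{dt}\|\delta_\perp\|^2=-2\lambda\,\delta_\perp^\top\bar\Delta_G\delta_\perp\le-2\lambda\lambda_{\min}^+\|\delta_\perp\|^2,$$

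so $e^{2\lambda\lambda^+_{\min}t}\|\delta_\perp\|^2$ is nonincreasing. □

### A.3 Proof of Theorem 2

*Proof.* *(i)* Eq. 5 gives the value and the maximizers. The norm penalty has zero gradient at a generator. Because $\mathcal S_\alpha L$ is skew,

$$dq=2\langle\mathcal S_\alpha L,\;dA-dA^\top\rangle_F=4\langle\mathcal S_\alpha L,\;dA\rangle_F .$$

A step therefore adds $4\eta_G\mathcal S_\alpha L$ to $A$, and $8\eta_G\mathcal S_\alpha L$ to $L$. This multiplies $x_{ab}$ by $1+4\eta_G(s_a+s_b)$. Now $\tan\angle(L,L^\star)$ is the length of the vector of all coordinates other than $x_{12}$, divided by $|x_{12}|$. A dominant step multiplies this ratio by at most $\rho$, and rescaling leaves it unchanged. This proves Eq. 2, and Eq. 6 gives convergence of the Laplacians.

*(ii)* Let $q'$ be the objective for residuals $\delta+\xi$ and the same means. By Eq. 1, uniformly over generators,

$$q'(L)-q(L)=\frac2N\sum_i\langle L^\top L\delta_i,\xi_i\rangle+O(\|\xi\|^2).$$

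So Lemma 2 applies with $\varepsilon=O(\|\xi\|)$ as $\xi\to0$, and it gives

$$\Phi'_\alpha=q'(L^\star)+O(\|\xi\|^2)=\Phi_\alpha+\frac2N\sum_i\langle\bar\Delta^\star_\alpha\delta_i,\xi_i\rangle+O(\|\xi\|^2).$$

Hence $\frac\lambda2\Phi_\alpha$ has gradient $\frac\lambda N\bar\Delta_\alpha^\star\delta_i$, which equals $\lambda\nabla_{\delta_i}\mathcal R_{\rm SP}$ at $\bar\Delta_G=\bar\Delta^\star_\alpha$. Its class sums vanish because those of $\delta$ do. It is therefore also the gradient within the space of class-centered residuals. Convexity holds because Eq. 1 is a maximum of convex functions of $\delta$.

*(iii)* Eq. 3 is a case of Eq. 6. By (ii), the two outer gradients differ by $\frac\lambda N(\bar\Delta_{G,t}-\bar\Delta^\star_{\alpha,t})\delta_i$, which gives the bound for sample $i$.

For Eq. 4, write $L_t=cL_t^\star+Z$ with $|c|\le1$ and $\|Z\|_F=e_t$. Let $Q$ be the orthogonal projection of $\mathfrak{so}(d)$ onto $(L^\star_{t+1})^\perp$. The drift hypothesis gives $|q_{t+1}-q_t|\le\varepsilon_t$ on generators, so Lemma 2 yields

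$$\sin\angle(L_t,L_{t+1}^\star)=\|QL_t\|_F\le\|QL_t^\star\|_F+\|Z\|_F\le b_t .$$

If $b_t<1$, the tangent of this angle is at most $b_t/\sqrt{1-b_t^2}$. Apply Eq. 2 with $n=S$ and use $\sin\le\tan$.

*(iv)* The map $R$ fixes $\mathcal P$ and preserves $\mathcal P^\perp$, on which $W$ vanishes. So $WR=W$, and $R$ commutes with $P_{P,\perp}$. The logits, the means, and $\Sigma_P$ are thus unchanged, while $\Sigma_W$, $\Sigma_{P\perp}$, and $S_\alpha$ are conjugated by $R$. With (i), this gives every stated invariance.

The subspaces $U=\operatorname{span}\{P_{P,\perp}\delta_i\}$ and $V=\ker\bar\Delta_0\cap\mathcal P^\perp$ satisfy

$$\dim U=\operatorname{rank}\Sigma_{P\perp}\le\dim\mathcal P^\perp-r_0=\dim V .$$

Choose two orthonormal bases of $\mathcal P^\perp$, the first starting with a basis of $U$ and the second with a basis of $V$. Let $R$ fix $\mathcal P$ and send the first basis to the second, negating one vector if needed to make $\det R=1$. Then $RU\subseteq V$, so $\bar\Delta_0R\delta_i=\bar\Delta_0RP_{P,\perp}\delta_i=0$ for every $i$. The frozen penalty therefore attains its least possible value, zero. □
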